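# PAC Rank Elicitation for Arbitrary Neutral Ranking Procedures: Sample Complexity on Random Preference Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC rank elicitation, a ranking procedure turns the unknown pairwise preference probabilities of $K$ options into a target order, which must be approximated from adaptively chosen noisy comparisons. We ask how cheap this task can be made by choosing the procedure. We require only that it ignores the names of the options and, on at least half of all preference relations, leaves fewer ties than the error tolerance $\rho$. For uniformly random relations and confidence $9/10$, the cheapest such procedure needs $\Theta((K\log K)^2)$ comparisons for exact elicitation. Up to polylogarithmic factors, the optimum is $K^3/(K+\rho)$ for the number of discordant pairs if $\rho\le K^{3/2}$, and $K^3/(K+\rho^2)$ for the maximum rank difference if $\rho\le K^{3/4}$. For larger tolerances, up to a small constant fraction of the largest possible distance, it lies between $\Omega(K^{4/3})$ and $\tilde O(K^{3/2})$.

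## Introduction

Sports leagues, crowd-sourcing platforms and model leaderboards all rank options from noisy pairwise comparisons. If preferences are transitive with a constant margin, $O(K\log K)$ comparisons suffice (Feige et al. 1994). If they contain cycles, one must first decide what the correct ranking is. Busa-Fekete, Szörényi, and Hüllermeier (2014) proposed to define it through a *ranking procedure* and to elicit it up to a tolerance $\rho$. They treated Copeland's procedure and the sum of expectations, with an algorithm that begins by comparing all pairs, and left other procedures to future work.

This leaves a basic question unanswered. Is the high cost due to these two procedures, or does every procedure lose the efficiency of sorting?

We study the question for all *neutral* procedures at once, that is, all procedures that do not depend on the names of the options. We exclude only those that leave too many ties. For uniformly random preference probabilities, the least sample complexity of any such procedure is as follows. A tilde hides polylogarithmic factors.

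| Distance | Tolerance | Comparisons |
|---|---|---|
| either | $\rho=1$ (exact) | $\Theta(K^2\log^2K)$ |
| discordant pairs | $\rho\le K^{3/2}$ | $\tilde\Theta(K^3/(K+\rho))$ |
| maximum rank difference | $\rho\le K^{3/4}$ | $\tilde\Theta(K^3/(K+\rho^2))$ |
| either | larger, up to $K^2/10^4$ and $K/100$, respectively | $\Omega(K^{4/3})$ and $\tilde O(K^{3/2})$ |

Thus exact elicitation costs the square of the sorting bound, and even a small constant relative error does not bring the cost close to linear. On the other hand, quadratic cost is avoidable: some neutral procedure can be approximated while almost all pairs are never compared. The bounds in the last row do not match. The lower bounds in the first three rows also hold in other smooth models, including the Bradley–Terry model with uniformly distributed skills.

After fixing the setting, we construct the procedure and its sampling strategy. We then analyze their cost and prove the lower bounds. The proofs are in the supplementary material.

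## Related work

Sample complexity bounds for active ranking usually concern a fixed target. Heckel et al. (2018; 2019) and Katariya et al. (2018) treat exact, approximate and coarse ranking by mean scores. Ren, Liu, and Shroff (2019) assume an underlying total order. Bengs et al. (2021) survey the area. We know of no earlier result that optimizes over the ranking procedure.

The closest work in spirit is that of Benjamini, Schramm, and Wilson (2005), who determine how few bits must be read to evaluate a balanced Boolean function with transitive symmetry. From them we take the idea that independent runs can agree on an answer by following pointers into a common cycle, as in Pollard's (1975) rho method. Their pointers use a fixed arrangement of the input bits, which neutrality forbids here. Our inputs are also continuous and are seen only through noise. Naming options by their results against a few distinguished ones goes back to Babai, Erdős, and Selkow (1980).

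Our $K^{4/3}$ bound combines the inequality of O'Donnell et al. (2005) with a gradient estimate related to that of O'Donnell and Servedio (2007). Comparison noise takes the role that monotonicity has in their work. For monotone graph properties, Sun and Wang (2026) recently raised the worst-case exponent from $4/3$ to $3/2$. Their result does not cover our non-monotone, average-case problem.

The link between sampling cost and isoperimetry is known from replicable learning (Impagliazzo et al. 2022; Hopkins et al. 2024). Hopkins et al. prove a nearly quadratic lower bound for testing many coins non-adaptively. They also give sequential coin tests of the kind used in Lemma 5.

## Problem setting and terminology

### PAC rank elicitation setup

The options are $1,\dots,K$. A preference relation is a matrix $\mathbf Y\in[0,1]^{K\times K}$ with $y_{ij}+y_{ji}=1$. Comparing $i$ with $j$ returns an independent Bernoulli variable with mean $y_{ij}$. A third outcome, indifference, can be resolved by a fair coin.

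A ranking procedure $\mathcal R$ maps $\mathbf Y$ measurably to a strict partial order $\prec_{\mathbf Y}$. A ranking is a permutation $\tau$, where $\tau_i$ is the rank of $i$. We use the two distances of Busa-Fekete, Szörényi, and Hüllermeier (2014):

- The *number of discordant pairs* (NDP) counts the pairs that are comparable in $\prec$ and reversed in $\tau$.
- The *maximum rank difference* (MRD) is the minimum of $\max_i|\tau_i-\tau'_i|$ over the linear extensions $\tau'$ of $\prec$.

For a distance $d$ and an integer $\rho\ge1$, an algorithm is $(\rho,\delta)$-PAC for $\mathcal R$ if, for every $\mathbf Y$, it returns $\tau$ with $d(\tau,\prec_{\mathbf Y})<\rho$ with probability at least $1-\delta$. We fix $\delta=1/10$. To treat both distances together, put
$$\kappa=\rho\ \text{ for NDP},\qquad \kappa=\rho^2\ \text{ for MRD}.$$
Throughout, $L=\ln K$ and $K$ is sufficiently large.

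### Ranking procedures

A procedure is *neutral* if relabeling the options in $\mathbf Y$ relabels $\prec_{\mathbf Y}$ in the same way. Copeland's procedure, the sum of expectations and their $\epsilon$-insensitive versions are all neutral.

The procedure that always returns the empty order is neutral and costs nothing, so ties must be limited. For NDP, we call $\mathcal R$ *$\rho$-decisive at* $\mathbf Y$ if fewer than $\rho$ pairs are incomparable. For MRD, we require that each option is incomparable to fewer than $\rho$ others. A total order is $\rho$-decisive for every $\rho$.

### Preference models

In the *uniform model*, the $y_{ij}$ with $i<j$ are independent and uniform on $(0,1)$.

More generally, let $\theta_i$ and $\xi_{ij}$ $(i<j)$ be independent and uniform on $(0,1)$, and put $\xi_{ji}=1-\xi_{ij}$. A *$\lambda$-smooth model* sets $y_{ij}=F(\theta_i,\theta_j,\xi_{ij})$. Here $F:(0,1)^3\to(0,1)$ is continuously differentiable, $F(\theta',\theta,1-\xi)=1-F(\theta,\theta',\xi)$, and
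$$\sqrt{t(1-t)}\,|\partial_tF|\le\lambda\sqrt{F(1-F)}\tag{1}$$
for each of the three arguments $t$. The uniform model is $F=\xi$, with $\lambda=1$. The Bradley–Terry model $F=1/(1+e^{-a(\theta-\theta')})$, $a>0$, is $a$-smooth.

Given a model, let $S_d(K,\rho)$ be the infimum of the expected number of comparisons, averaged over $\mathbf Y$. The infimum ranges over all neutral procedures that are $\rho$-decisive with probability at least $1/2$, and over all $(\rho,1/10)$-PAC algorithms for them.

## A neutral ranking procedure

This section and the next use the uniform model. The procedure elects a *leader* without using labels and then ranks all options relative to it. The election follows about $\sqrt K$ pointers, so each pointer must be computable with $\tilde O(K)$ comparisons and very small error.

The obvious pointer, from an option to its strongest opponent, is too expensive. Along $\sqrt K$ steps, two contenders will be so close that separating them takes about $K^2$ comparisons. We use small cliques of moderately one-sided pairs instead.

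Put $x_{uv}=2\min(y_{uv},y_{vu})$ and $s_{uv}=\mathbb I\{y_{uv}>1/2\}$, so that $s_{uu}=0$. For $u<v$, the $x_{uv}$ are uniform on $(0,1)$, the $s_{uv}$ are fair bits, and all of them are independent. Let $\Gamma_t$ be the graph of pairs with $x_{uv}<t$, and set
$$\alpha=L/\sqrt K,\qquad b=\lceil4\log_2K\rceil .$$

A *companion* of $v$ is another option that lies in a common 4-clique of $\Gamma_\alpha$ with $v$. The *panel* $(u_1,\dots,u_b)$ of $v$ lists the $b$ companions with the smallest $x_{vu}$, in increasing order. It gives each option $w$ a *name*, and it gives $v$ a *signature*:
$$\mathrm{name}_v(w)=(s_{wu_a})_{a\le b},\qquad \sigma(v)=(s_{u_au_c})_{a,c\le b}.$$

We call $\mathbf Y$ *typical* if the $x_{uv}$, $u<v$, are distinct and differ from $\alpha$ and $1$, and:

- (T1) every option has at least $b$ companions;
- (T2) for every $v$, the $K$ names are distinct;
- (T3) the $K$ signatures are distinct.

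**Lemma 1.** *$\mathbf Y$ is typical with probability $1-o(1)$.*

Let $H$ be a table of independent uniform numbers in $(0,1)$, indexed by a signature and a name. Let $H'$ be another such table, indexed by a signature. Both tables will eventually be fixed. Define the pointer
$$\varphi(v)=\arg\min_w H(\sigma(v),\mathrm{name}_v(w)).$$
Every component of the graph of $\varphi$ contains one cycle. If the largest component is unique, the *leader* $v^*$ is the option on its cycle that minimizes $H'(\sigma(v))$.

**Lemma 2.** *Fix a typical $\mathbf Y$. Then $\varphi$ is a uniformly random map, and $\mathbb P(v^*=v)\le1/K$ for each $v$. With probability $1-o(1)$:*

- *(M1) every forward orbit of $\varphi$ has at most $\ell=\lceil3\sqrt{KL}\rceil$ elements;*
- *(M2) the largest component has at least $K/L$ more elements than any other;*
- *(M3) $H(\sigma(v),\mathrm{name}_v(\varphi(v)))\le3L/K$ for all $v$.*

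The target ranking $\tau^*(\mathbf Y)$ is given by one of two rules:

- **Rule A** (NDP, or MRD with $\rho^2\le K$) sorts by $\mathrm{name}_{v^*}(w)$ in decreasing lexicographic order.
- **Rule B** (MRD with $\rho^2>K$) sorts by decreasing $y_{wv^*}$.

For fixed tables, $\tau^*$ commutes with relabeling wherever it is defined.

## Sampling strategies

### Finding the leader

Set the budget $B=K^{3/2}L^{46}$. For a pair with empirical mean $\bar y$ after $t$ comparisons, we use the smallest interval containing all $y\in[0,1]$ with
$$|\bar y-y|\le\sqrt{12\,y(1-y)L/t}+6L/t .$$
This also yields an interval for $x$. Let $\mathcal E$ be the event that these intervals contain the true values for all pairs and all $t\le K^2$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-K^{-2}$.

**Algorithm 1** POINTER$(v)$

1. Sample each pair containing $v$ until its interval shows $x>\alpha$ or $x<2\alpha$. Discard the pair in the first case and keep it otherwise. Do the same for all pairs of kept neighbors of $v$.
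2. Take the pairs that lie in 4-cliques of kept pairs through $v$. Sample them in rounds until their intervals for $x$ are disjoint and exclude $\alpha$. Read off the panel.
3. Sample each pair inside the panel until its interval excludes $1/2$. Read off $\sigma(v)$.
4. Sample each pair $\{w,u_a\}$ until its interval excludes $1/2$ or is shorter than $1/b$. This gives a partial name for each $w$.
5. Call $w$ a candidate if some completion of its partial name has $H(\sigma(v),\cdot)\le3L/K$. Complete the candidates' names by sampling until the intervals exclude $1/2$.
6. Return the panel, the signature and the candidate with the least $H$-value.

The algorithm LEADER follows POINTER from $\lceil L^3\rceil$ independent uniform starting points, for at most $\ell$ calls each. It takes the cycle reached most often and returns the option on it with the least $H'$-value, together with that option's panel. It gives up after $B$ comparisons, or if an instruction cannot be carried out.

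**Lemma 3.** *For typical $\mathbf Y$ there are numbers $c(v)$, depending only on $\mathbf Y$ and $H(\sigma(v),\cdot)$, with the following properties. On $\mathcal E$ and (M3), POINTER$(v)$ draws at most $c(v)$ comparisons and, unless the budget runs out, returns the panel, $\sigma(v)$ and $\varphi(v)$. Moreover,*
$$\mathbb E\big[\min(c(v),B)\,\mathbb I\{\mathbf Y\text{ typical}\}\big]=O\big(KL^4+K^{1/4}L^{19}\sqrt B\big).$$

**Lemma 4.** *LEADER returns $v^*$ and its panel with probability $1-o(1)$ over $\mathbf Y$, the tables and the run.*

### Ranking relative to the leader

For Rule B, plain averaging suffices. Rule A requires about $Kb$ signs $s_{wu_a}$, which we determine by the following test with parameter $\eta\in(0,1/2]$.

For $\gamma=1/2,1/4,\dots$, as long as $\gamma\ge\eta$, draw $n_\gamma=\lceil\gamma^{-2}\ln(e\gamma/\eta)\rceil$ fresh comparisons. If their mean differs from $1/2$ by more than $\gamma$, stop and report the side on which it lies. If no stage stops, guess.

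**Lemma 5.** *Let $y$ be random with $\mathbb P(|y-1/2|\le t)\le3t$ for all $t\ge0$. The test errs with probability at most $18\eta$ and draws $O(1/\eta)$ comparisons in expectation.*

## Complexity analysis

### Upper bound

**Theorem 6.** *For either distance and $1\le\kappa\le K^2$, there is a neutral procedure that returns a total order with probability at least $0.99$ under the uniform model, and the empty order otherwise. It has a $(\rho,1/10)$-PAC algorithm that, on every $\mathbf Y$, draws at most*
$$O\Big(\frac{K^3L^2}{K+\kappa}+K^{3/2}L^{46}\Big)$$
*comparisons.*

**Remark 7.** For fixed $\epsilon>0$, the procedure can also be made to return the majority relation whenever this is a total order and $|y_{ij}-1/2|\ge\epsilon$ for all $i\ne j$. First run merge sort with $O(L/\epsilon^2)$ repetitions per comparison. Then compare $O(L/\epsilon^2)$ random pairs, and return the sorted order if the higher-ranked option wins with frequency at least $1/2+\epsilon/2$.

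On such relations, this returns the correct order with probability $1-o(1)$. Under the uniform model, some ranking has a mean winning probability above $1/2+\epsilon/4$ only with probability at most $K!\,e^{-\Omega(\epsilon^2K^2)}$. The extra phase therefore affects the proof of Theorem 6 only on an event of probability $o(1)$.

### Lower bounds

Fix a $\lambda$-smooth model, and assume $\kappa\le10^{-4}K^2$. Fix a procedure and an algorithm as in the definition of $S_d(K,\rho)$, with average cost $q<\infty$.

**Step 1:** We make the algorithm symmetric and bounded. Call an algorithm *equivariant* if relabeling $\mathbf Y$ relabels its output distribution. For a ranking $\tau$, put $\bar\tau_i=(\tau_i-(K+1)/2)/K$. Then $\sum_i\bar\tau_i=0$ and $\|\bar\tau\|^2=\nu$, where $\nu=(K^2-1)/(12K)$. Let $\Delta=4\kappa/K$.

**Lemma 8.** *There are an equivariant algorithm $\mathcal A$ drawing at most $n=\lceil80q\rceil$ comparisons, and a set of "regular" relations of probability at least $1/4$, with the following property. Each regular $\mathbf Y$ has a ranking $\tau^\circ$ such that, with probability at least $0.85$, the output $\tau$ satisfies $\|\bar\tau-\bar\tau^\circ\|^2\le\Delta$, and even $\tau=\tau^\circ$ if $\rho=1$.*

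**Step 2:** An algorithm with few comparisons cannot react quickly to changes in $\mathbf Y$. For a pair $e=\{i,j\}$ with $i<j$, write $y_e=y_{ij}$, and define
$$\nabla_eg=\sqrt{y_e(1-y_e)}\,\Big|\frac{\partial g}{\partial y_e}\Big|,\qquad \nabla_{(i)}g=\sum_{e\ni i}\nabla_eg,\qquad \nabla g=\sum_e\nabla_eg .$$

**Lemma 9.** *Suppose an adaptive algorithm draws a bounded number of comparisons and outputs a bounded number $Z$. Then $p(\mathbf Y)=\mathbb E_{\mathbf Y}Z$ is a polynomial. If $T_A$ counts its comparisons on a set $A$ of pairs, then, whenever all $y_e\in(0,1)$,*
$$\sum_{e\in A}\nabla_ep\le\sqrt{\mathrm{Var}_{\mathbf Y}(Z)\,\mathbb E_{\mathbf Y}T_A}.$$

**Step 3:** A function that varies under the model must have a large gradient. Write $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. Let $\mathbf Y^{i\leftrightarrow j}$ be $\mathbf Y$ with the labels $i$ and $j$ exchanged.

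**Lemma 10.** *Let $g$ be a bounded, continuously differentiable function of $\mathbf Y$.*

- *(i) If $g\ge0$, then $\mathrm{Ent}(g)\le9\lambda\,\mathbb E\nabla g$.*
- *(ii) $\mathbb E|g(\mathbf Y)-g(\mathbf Y^{i\leftrightarrow j})|\le4\lambda\,\mathbb E[\nabla_{(i)}g+\nabla_{(j)}g]$.*
- *(iii) In the uniform model, resampling $y_e$ changes $g$ by at most $\mathbb E\nabla_eg$ in expected absolute value.*

**Step 4:** Each part of Lemma 10 gives one lower bound when combined with Lemma 9. Part (i) exploits that a neutral total order has entropy $\ln K!$. Part (ii) exploits that an option's rank must depend on its own comparisons. Part (iii) is combined with the fact that a cheap symmetric algorithm rarely reads any given pair.

**Theorem 11.** *There is an absolute constant $c>0$ such that the following hold for either distance, $\kappa\le10^{-4}K^2$, and $K$ sufficiently large in terms of $\lambda$.*

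- *(a) In every $\lambda$-smooth model, $S_d(K,1)\ge c\,K^2L^2/\lambda^2$.*
- *(b) In every $\lambda$-smooth model, $S_d(K,\rho)\ge c\,K^3/\big(\lambda^2(K+\kappa)L\big)$.*
- *(c) In the uniform model, $S_d(K,\rho)\ge c\,K^{4/3}$.*

Theorems 6 and 11 together give the following.

**Corollary 12.** *In the uniform model, $S_d(K,1)=\Theta(K^2\log^2K)$, and $S_d(K,\rho)=\tilde\Theta(K^3/(K+\kappa))$ for $\kappa\le K^{3/2}$. For $K^{3/2}\le\kappa\le10^{-4}K^2$, it lies between $\Omega(K^{4/3})$ and $\tilde O(K^{3/2})$.*

## Conclusion and future work

On uniformly random preferences, no neutral and decisive ranking procedure can be elicited accurately at the cost of sorting. We determined the best possible cost up to a constant factor for exact elicitation, and up to polylogarithmic factors for $\kappa\le K^{3/2}$.

Two limitations remain. For larger tolerances we could not close the gap between the exponents $4/3$ and $3/2$, and we conjecture that $3/2$ is correct. Also, the upper bound is an existence result: it uses large tables and an unoptimized power of $\log K$. A practical procedure with the same exponent would be of interest.

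# Supplementary material

## Proofs for the upper bound

### Proof of Lemma 1

The conditions on the values $x_{uv}$ hold almost surely.

(T1) With probability $1-o(1/K)$, an option $v$ has at least $\alpha K/2$ neighbors in $\Gamma_\alpha$. Choose $b$ disjoint groups of $k=\lfloor\alpha K/(2b)\rfloor=\Theta(\sqrt K)$ neighbors. By Janson's inequality (Alon and Spencer 2016), a group contains no triangle with probability at most
$$\exp\Big(-\tbinom k3\alpha^3+O(k^4\alpha^5)\Big)=e^{-\Omega(L^3)}.$$
Each triangle supplies a companion of $v$. A union bound over all options and groups gives (T1).

(T2) Condition on $x$, which fixes the panels. The names of $w\ne w'$ agree independently with probability $1/2$ at each position $a$ with $u_a\notin\{w,w'\}$. Hence (T2) fails with probability at most $K^32^{2-b}=o(1)$.

(T3) Fix $v\ne v'$. Condition on $\Gamma_\alpha$ and on all values $x_{v'u}$, which fixes the panel $(u'_a)$ of $v'$. For $v$ to have the same panel, the independent, identically distributed values $x_{vu'_1},\dots,x_{vu'_b}$ must be increasing. This has probability at most $1/b!$.

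Now condition on $x$, and suppose $u_a\ne u'_a$ for some $a$. Consider the pairs $\{u_a,u_c\}$ and $\{u'_a,u'_c\}$ for $c\ne a$. Drop the at most two indices $c$ for which one of them equals $\{u_a,u'_a\}$. All remaining pairs are distinct, so the signatures agree with probability at most $2^{3-b}$. A union bound over $v,v'$ completes the proof. ∎

### Proof of Lemma 2

By (T2) and (T3), the $K^2$ arguments $(\sigma(v),\mathrm{name}_v(w))$ are distinct. The values $\varphi(v)$ are therefore independent and uniform. The joint law of $\varphi$ and $(H'(\sigma(v)))_v$ is invariant under relabeling, which gives $\mathbb P(v^*=v)\le1/K$.

A given orbit has more than $\ell$ elements with probability $\prod_{i\le\ell}(1-i/K)\le K^{-4}$. This gives (M1). Property (M3) fails with probability at most $K(1-3L/K)^K\le K^{-2}$.

For (M2) we use a theorem of Aldous (1985): the ordered component sizes of a uniform random map, divided by $K$, converge in distribution to the Poisson–Dirichlet law with parameter $1/2$. Under this law, the two largest entries are almost surely different. Since $1/L\to0$, (M2) follows. ∎

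### Proof of Lemma 3

On $\mathcal E$, the kept pairs lie in $\Gamma_{2\alpha}$ and include every 4-clique of $\Gamma_\alpha$ through $v$. Lines 2 and 3 therefore find the true panel and signature. By (M3), $\varphi(v)$ is a candidate, so it is returned.

On $\mathcal E$, an interval based on $t$ comparisons has length $O(\sqrt{xL/t}+L/t)$. This follows from its definition and from $y'(1-y')\le x+|y'-y|$. Hence $O(L(x/\gamma^2+1/\gamma))$ comparisons give precision $\gamma$.

We bound the cost of each line and let $c(v)$ be the sum of these bounds. Since $\min(\cdot,B)$ is subadditive, the terms can be treated separately. We will use that if $X\ge0$ satisfies $\mathbb P(X\le t)\le At$ for all $t\ge0$, then
$$\mathbb E\min(a/X^2,B)\le\int_0^BA\sqrt{a/s}\,ds=2A\sqrt{aB}.\tag{2}$$

*Line 1.* A pair costs $O(L/\max(x,\alpha))$, which has mean $O(L^2)$. We sum this over the pairs containing $v$ and the pairs of $\Gamma_{2\alpha}$-neighbors of $v$. The values on the latter pairs are independent of the neighborhood. The total has mean $O(L^2(K+\alpha^2K^2))=O(KL^4)$.

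*Line 2.* Let $E_v$ be the set of pairs in 4-cliques of $\Gamma_{2\alpha}$ through $v$. Let $g\le\alpha$ be the least distance between two of the numbers $\alpha$ and $x_e$, $e\in E_v$. The cost is $O(|E_v|L\alpha/g^2)$.

Given $\Gamma_{2\alpha}$, these $x_e$ are independent and uniform on $(0,2\alpha)$, so $\mathbb P(g\le t\mid\Gamma_{2\alpha})\le|E_v|^2t/\alpha$. By (2), the truncated cost has mean $O(\mathbb E|E_v|^3\sqrt{LB/\alpha})$.

To bound $\mathbb E|E_v|^3$, count ordered triples of 4-cliques through $v$, adding one clique at a time. A clique with $j\le3$ new vertices has at least $2j$ new edges. It thus multiplies the expected count by $O((4K\alpha^2)^j)=O(L^6)$. Hence $\mathbb E|E_v|^3=O(L^{18})$, and line 2 contributes $O(K^{1/4}L^{19}\sqrt B)$.

*Lines 3 to 5.* Condition on $\Gamma_{2\alpha}$ and on the values of $x$ on its edges. This fixes the panel, and we use no other consequence of typicality. The margins $m_e=|y_e-1/2|$ are at least $1/3$ on $\Gamma_{2\alpha}$. Elsewhere they are independent and uniform on $(0,1/2-\alpha)$. Thus, conditionally,
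$$\text{the } m_e\text{ are independent and }\ \mathbb P(m_e\le t)\le3t.\tag{3}$$

Determining the sign of $e$ costs $O(L/m_e^2)$. By (2), its truncated mean is $O(\sqrt{LB})$. Line 3 therefore contributes $O(b^2\sqrt{LB})$. Line 4 costs $O(Kb^3L)=O(KL^4)$.

For line 5, let $\omega(w)$ count the positions $a$ with $u_a\ne w$ and $m_{wu_a}\le1/b$. Only these positions can remain open after line 4. Charge $w$ the cost of all its signs if some string that agrees with its name outside these positions has $H$-value at most $3L/K$. Given $\mathbf Y$, this has probability at most $2^{\omega(w)}\cdot3L/K$. By (3), line 5 contributes at most
$$Kb\cdot\frac{3L}K\cdot2(1+3/b)^{b}\cdot O(\sqrt{LB})=O(L^3\sqrt B).$$
Adding the contributions proves the lemma. ∎

### Proof of Lemma 4

Fix a typical $\mathbf Y$. Let $W$ be the set of options among the first $\ell$ points of the true $\varphi$-orbits of the starting points. Then $|W|\le M$, where $M=\ell\lceil L^3\rceil=O(\sqrt KL^{7/2})$. By symmetry, $\mathbb P(v\in W)\le M/K$.

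Whether $v\in W$ depends only on the starting points and on $\varphi(v')$ for $v'\ne v$. By (T3), this event is independent of $c(v)$. Averaging over $\mathbf Y$ and applying Lemma 3,
$$\mathbb E\Big[\min\Big(\sum_{v\in W}c(v),B\Big)\mathbb I\{\mathbf Y\text{ typical}\}\Big]\le M\cdot O\big(KL^4+K^{1/4}L^{19}\sqrt B\big)=o(B).$$
The results of POINTER are stored, so each $v$ is charged once. By Markov's inequality, with probability $1-o(1)$ the budget is not exhausted, $\mathbf Y$ is typical, and $\mathcal E$ and (M1)–(M3) hold. In that case each walk finds the cycle of its component.

Given $\varphi$, the fractions of starting points in the different components have variances that sum to at most $L^{-3}$. By Chebyshev's inequality, all fractions differ from their means by less than $1/(2L)$ with probability at least $1-4/L$. By (M2), the cycle of the largest component is then reached most often. ∎

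### Proof of Lemma 5

Let $m=|y-1/2|$. The assumption gives $\mathbb E\psi(m)\le3\int_0^\infty\psi$ for every non-increasing $\psi\ge0$.

By Hoeffding's inequality, stage $\gamma$ fails to stop with conditional probability at most $\exp(-2n_\gamma(m-\gamma)_+^2)$. Since $n_\gamma\ge\gamma^{-2}$, this has mean at most $6\gamma$.

Stage $\gamma$ reports the wrong side with conditional probability at most
$$e^{-2n_\gamma(m+\gamma)^2}\le(\eta/\gamma)^2e^{-2n_\gamma m^2},$$
which has mean at most $3\eta^2/\gamma$. These terms sum to at most $6\eta$. The last stage has $\gamma<2\eta$, so the test guesses with probability at most $12\eta$.

Stage $\gamma$ is reached with probability at most $12\gamma$. The expected cost is therefore $O(\sum_\gamma\gamma^{-1}\ln(e\gamma/\eta))=O(1/\eta)$. ∎

### Proof of Theorem 6

Run LEADER, and then rank the options using fresh comparisons. If any phase gives up, return an arbitrary ranking. By Lemma 4 and the bound $\mathbb P(v^*=v\mid\mathbf Y)\le1/K$, it suffices to analyze the second phase for a fixed option $v$ in place of $v^*$.

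*Rule A.* For NDP, put $k=\max(1,\rho/K)$. For MRD, put $k=1$. Apply the sign test to each bit of each name, with $\eta=10^{-5}k/(Kb)$, and sort by the estimated names. Lemma 5 applies because of (3).

By Markov's inequality, $k$ or more names are wrong with probability at most $2\cdot10^{-4}$. Every discordant pair involves a wrong name. So if fewer than $k$ names are wrong, the output is exact when $k=1$, and otherwise has fewer than $\rho$ discordant pairs.

The expected cost is $O(Kb/\eta)=O(K^3L^2/(K+\kappa))$. Stopping at $10^4$ times this bound adds at most $10^{-4}$ to the failure probability.

*Rule B.* Put $\gamma=\rho/(16K)$. With $O(KL/\gamma^2)=O(K^3L/\rho^2)$ comparisons, all $y_{wv}$ are estimated within $\gamma$, with probability $1-o(1)$. Sort by these estimates.

Two options can then be reversed only if their true values are within $2\gamma$. For each $w$, the number of such other options is dominated by $1+\mathrm{Bin}(K,4\gamma)$, and this binomial has mean $\rho/4$. Since $\rho>\sqrt K$, a Chernoff bound shows that all these numbers are below $\rho$ with probability $1-o(1)$.

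*The procedure.* In both cases, $\tau^*(\mathbf Y)$ is defined and approximated within distance less than $\rho$, except with probability at most $10^{-3}$. Fix tables with distinct entries for which this remains true. Precede the algorithm by a uniformly random relabeling, which does not change its average failure probability.

Let $\mathcal G$ be the set of $\mathbf Y$ on which $\tau^*$ is defined and the algorithm succeeds with probability at least $9/10$. This set is invariant under relabeling. By Markov's inequality, it has probability at least $0.99$. Let $\mathcal R$ return $\tau^*(\mathbf Y)$ on $\mathcal G$ and the empty order elsewhere. Then $\mathcal R$ is neutral. Every ranking has distance zero from the empty order, so the algorithm is $(\rho,1/10)$-PAC. ∎

## Proofs for the lower bounds

### Proof of Lemma 8

Run the given algorithm on a uniformly random relabeling of $\mathbf Y$. Stop it after $n$ comparisons, taking a fixed ranking if it has not finished, and undo the relabeling. This algorithm is equivariant. By neutrality, its untruncated version is still PAC.

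The model is invariant under relabeling, so the untruncated version has average cost $q$. Call $\mathbf Y$ regular if $\mathcal R$ is $\rho$-decisive at $\mathbf Y$ and the expected untruncated cost on $\mathbf Y$ is at most $4q$. This has probability at least $1/2-1/4$. On a regular $\mathbf Y$, truncation adds at most $1/20$ to the failure probability.

Let $\tau^\circ$ be a linear extension of $\prec_{\mathbf Y}$, and let $\tau$ be a successful output.

- For NDP, $\tau$ and $\tau^\circ$ disagree on fewer than $2\rho$ pairs, so $\sum_i|\tau_i-\tau_i^\circ|<4\rho$.
- For MRD, any two linear extensions differ by less than $\rho$ in each rank, so $|\tau_i-\tau^\circ_i|<2\rho$.

In both cases $\|\tau-\tau^\circ\|^2\le4K\kappa$. If $\rho=1$, the target is a total order and $\tau=\tau^\circ$. ∎

### Proof of Lemma 9

Let $e_t$ be the pair compared at time $t$, and let $X_t$ be the outcome. The probability of a transcript is $\prod_ty_{e_t}^{X_t}(1-y_{e_t})^{1-X_t}$ times a factor that does not depend on $\mathbf Y$. Thus $p$ is a polynomial, and
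$$\frac{\partial p}{\partial y_e}=\mathbb E_{\mathbf Y}\Big[Z\sum_{t:e_t=e}\frac{X_t-y_e}{y_e(1-y_e)}\Big].$$
Fix $\mathbf Y$, let $\varepsilon_e\in\{\pm1\}$ be the sign of this derivative, and put
$$Q=\sum_{t:e_t\in A}\varepsilon_{e_t}\frac{X_t-y_{e_t}}{\sqrt{y_{e_t}(1-y_{e_t})}}.$$
This is a sum of martingale differences, so $\mathbb E_{\mathbf Y}Q=0$ and $\mathbb E_{\mathbf Y}Q^2=\mathbb E_{\mathbf Y}T_A$. Since $\sum_{e\in A}\nabla_ep=\mathrm{Cov}_{\mathbf Y}(Z,Q)$, the claim follows from the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 10

We begin with two one-dimensional inequalities. Let $f$ be bounded and continuously differentiable on $(0,1)$, and put $J(f)=\int_0^1\sqrt{t(1-t)}\,|f'(t)|\,dt$. For independent uniform $U,U'$,
$$\mathbb E|f(U)-f(U')|\le\int_0^12t(1-t)|f'(t)|\,dt\le J(f).\tag{4}$$
If $f\ge0$, then also
$$\mathrm{Ent}(f)\le3J(f).\tag{5}$$

To prove (5), let $a_h$ be the measure of $\{f>h\}$ and put $\mu_h=\min(a_h,1-a_h)$. Entropy is convex and homogeneous of degree one, so
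$$\mathrm{Ent}(f)\le\int_0^\infty a_h\ln(1/a_h)\,dh\le\int_0^\infty\sqrt{\mu_h}\,dh.$$
If $\mu_h>0$, the interval $[\mu_h/3,1-\mu_h/3]$ is too long to lie inside $\{f>h\}$ or inside its complement. It therefore contains a point $t$ with $f(t)=h$, and there $t(1-t)\ge\mu_h/6$. The coarea formula now gives $J(f)\ge\int_0^\infty\sqrt{\mu_h/6}\,dh$, which proves (5).

View $g$ as a function of the independent variables $\theta_i$ and $\xi_e$. For such a variable $t$, put $D_tg=\sqrt{t(1-t)}\,|\partial_tg|$. By (1) and the chain rule,
$$D_{\xi_e}g\le\lambda\nabla_eg,\qquad D_{\theta_i}g\le\lambda\nabla_{(i)}g.\tag{6}$$

(i) Under a product measure, entropy is at most the sum of the expected one-coordinate entropies (Boucheron, Lugosi, and Massart 2013). By (5) and (6), $\mathrm{Ent}(g)\le3\sum_t\mathbb ED_tg\le9\lambda\,\mathbb E\nabla g$.

(ii) Exchanging $i$ and $j$ is a measure-preserving transformation of the variables that carry the index $i$ or $j$. It fixes all other variables. Let $\mathbf Y'$ be obtained by resampling the former variables. Then $(\mathbf Y,\mathbf Y')$ and $(\mathbf Y^{i\leftrightarrow j},\mathbf Y')$ have the same law, so the left side of (ii) is at most $2\,\mathbb E|g(\mathbf Y)-g(\mathbf Y')|$. Resample one variable at a time and apply (4) and (6).

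(iii) This is (4), applied to the variable $y_e$. ∎

### Proof of Theorem 11

Let $\mathcal A$ and $n$ be as in Lemma 8. Since $n\le80q+1$, it suffices to prove the bounds for $n$.

**(a)** Let $p_\tau(\mathbf Y)$ be the probability that $\mathcal A$ outputs $\tau$, and put $g_\tau=(p_\tau-1/2)_+^2$. At each $\mathbf Y$, at most one $p_\tau$ exceeds $1/2$. Lemma 9 therefore gives $\sum_\tau\nabla g_\tau\le\sqrt n/2$.

Put $G=\mathbb E\sum_\tau g_\tau$. By Lemma 8, $0.03\le G\le1$. By equivariance, $\mathbb Eg_\tau=G/K!$ for every $\tau$. As at most one $g_\tau$ is nonzero,
$$\sum_\tau\mathrm{Ent}(g_\tau)=\mathbb E\sum_\tau g_\tau\ln g_\tau+G\ln\frac{K!}G\ge-\frac1e+0.03\ln K!.$$
By Lemma 10(i), the left side is at most $4.5\lambda\sqrt n$. This proves (a).

**(b)** The procedure may be indecisive on half of all relations, so we first restrict attention smoothly to those on which $\mathcal A$ is consistent. Let $a(\mathbf Y)$ be the probability that two independent outputs satisfy $\|\bar\tau-\bar\tau'\|\le2\sqrt\Delta$, and put $w=(a-0.6)_+^2$. The function $w$ is invariant under relabeling. On regular relations $a\ge0.85^2$, so $w\ge0.01$. By Lemma 9,
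$$\nabla w\le\nabla a\le\sqrt n.\tag{7}$$

Next, run $\mathcal A$ independently $h=\lceil50L\rceil$ times. Let $Z$ be the first output vector $\bar\tau$ that is within $4\sqrt\Delta$ of more than half of the outputs. If there is none, let $Z$ be the first output. This rule is equivariant. Put $p=\mathbb E_{\mathbf Y}Z$ and $V=\sum_i\mathrm{Var}_{\mathbf Y}Z_i$.

Suppose $w(\mathbf Y)>0$. Then there is a vector $z=\bar\tau'$ such that each output is within $2\sqrt\Delta$ of $z$ with probability above $0.6$. By Hoeffding's inequality, more than half of the outputs are this close to $z$ with probability at least $1-1/K$. In that case $\|Z-z\|\le6\sqrt\Delta$. Since always $\|Z-z\|^2\le K$, we obtain
$$V\le36\Delta+1\quad\text{and}\quad\|p\|^2=\nu-V\ge K/20\qquad\text{wherever }w>0.\tag{8}$$

Put $u_i=wp_i$. Then $\sum_iu_i=0$ and $|u_i-u_j|\le1$. By (8) and the bound on $w$ for regular relations,
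$$\frac1K\sum_{i,j}\mathbb E|u_i-u_j|\ge\frac1K\sum_{i,j}\mathbb E(u_i-u_j)^2=2\,\mathbb E\|u\|^2=\Omega(K).$$
Equivariance gives $u_j(\mathbf Y)=u_i(\mathbf Y^{i\leftrightarrow j})$. By Lemma 10(ii), the left side is at most
$$4\lambda\,\mathbb E\Big[\sum_i\nabla_{(i)}u_i+\frac2K\sum_i\nabla u_i\Big].\tag{9}$$

By (7) and Lemma 9, $\nabla u_i\le\nabla w+\nabla p_i=O(\sqrt{hn})$. This bounds the second term in the brackets. For the first, let $T_i$ count the comparisons that involve $i$, so that $\sum_iT_i\le2hn$. Then
$$\sum_i\nabla_{(i)}u_i\le2\nabla w+w\sum_i\sqrt{\mathrm{Var}_{\mathbf Y}(Z_i)\,\mathbb E_{\mathbf Y}T_i}\le2\sqrt n+\sqrt{2hn(36\Delta+1)}.$$
Hence (9) is $O\big(\lambda\sqrt{hn(1+\Delta)}\big)$. Comparing this with $\Omega(K)$ and substituting $\Delta=4\kappa/K$ proves (b).

**(c)** Let $p=\mathbb E_{\mathbf Y}\bar\tau$ for a single run of $\mathcal A$. On a regular $\mathbf Y$,
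$$\langle p,\bar\tau^\circ\rangle\ge0.85(\nu-\Delta/2)-0.15\nu\ge\nu/2,$$
so $\|p\|^2\ge\nu/4$. By equivariance, $\mathbb Ep_1=0$ and $\mathbb Ep_1^2\ge\nu/(16K)\ge1/250$.

Let $\delta_e$ be the probability that $\mathcal A$ compares the pair $e$, averaged over $\mathbf Y$. Let $I_e$ be the expected absolute change of $p_1$ when $y_e$ is resampled. The covariance inequality of O'Donnell et al. (2005) gives
$$\mathbb Ep_1^2=\mathrm{Cov}(\bar\tau_1,p_1)\le\tfrac12\sum_e\delta_eI_e.\tag{10}$$

We recall their argument in our setting. Let $z_e$ consist of $y_e$ and the whole sequence of potential outcomes for $e$, and let $z'$ be an independent copy of $z$. List the distinct pairs that $\mathcal A$ compares on $z$ as $e_1,e_2,\dots$, in order of first use. Let $z^t$ agree with $z$ on $e_{t+1},e_{t+2},\dots$ and with $z'$ elsewhere.

Then $(\bar\tau_1,z^0)$ has the law of $(\bar\tau_1,z)$, while $z^n=z'$ is independent of $\bar\tau_1$. Condition on the internal randomness and on $z_{e_1},\dots,z_{e_{t-1}}$. This determines whether $e_t$ exists and which pair it is. Under this conditioning, $z^{t-1}$ has the product law, and $z^t$ arises from it by resampling coordinate $e_t$. Telescoping and $|\bar\tau_1|\le1/2$ give (10).

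Equivariance gives $\delta_e\le n/\binom K2$. Lemmas 9 and 10(iii) give $\sum_eI_e\le\sqrt n/2$. Therefore
$$\frac1{250}\le\frac{n^{3/2}}{4\binom K2},$$
and $n=\Omega(K^{4/3})$. ∎
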